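# Counting the equilibrium points of islanded synchronous machine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the equilibria of synchronous machines that are free to select their common frequency. We consider $N\ge2$ round-rotor machines with constant field currents, constant torques and positive damping, connected by a dissipative linear RL network with $n\ge N$ independent inductor currents. There are at most $3N\binom{2N-2}{N-1}+(n-N)\binom{2N}{N}$ nondegenerate equilibria, and at most half that number are exponentially stable. For generic data, the first bound is the exact number of complex solutions. For two machines it equals $6n$, and we construct networks with $6n$ real equilibria at distinct positive frequencies, of which at least $2n$ are stable for suitable inertias. For the two-machine circuit of Khodabakhshloo, Ratnam and Petersen with positive stator resistance, the frequency satisfies a polynomial of degree 14, and the largest possible number of equilibria is ten. With equal torques, the largest possible number of stable equilibria in that circuit is three.

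## 1. Introduction

An islanded power system has no external frequency reference. Its frequency is set by the balance of torques, while the induced voltages and the reactances depend on that frequency. The same torque inputs can therefore support steady operation at several different speeds.

Models that retain the stator and line dynamics capture this effect. Their stability has been studied by Caliskan and Tabuada (2014), and Groß et al. (2016) characterize their steady states at a prescribed frequency. Khodabakhshloo et al. (2026) instead prescribe the torques and solve for the frequency. They obtain a cubic for one loaded generator and report a polynomial of degree 18 for two machines. In their two-machine example, two roots are physical and one is stable. This raises the question of how many equilibria such a system can have.

At fixed frequency, the corresponding question is classical. An $N$-bus system has at most $\binom{2N-2}{N-1}$ isolated power flow solutions, as shown by Baillieul and Byrnes (1982) without losses and by Li et al. (1987) in general. Mareček et al. (2014) prove this with the multihomogeneous Bézout theorem, and Chen and Mehta (2015) refine it using the network graph. Lindberg et al. (2020) study the real solutions, and Balestra et al. (2019) study multistability with losses. In these works the admittances are constants. To our knowledge, no corresponding count is available when they depend on an unknown frequency.

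In this paper, we give such a count for constant-field machines on RL networks. It depends on the dynamic order $n$ of the network as well as on $N$. For two machines, where the fixed-frequency count is two, the count becomes $6n$, and we show that it is attained by physical equilibria. We then obtain the sharp bound of ten for the circuit of Khodabakhshloo et al., and we bound the number of stable equilibria in each setting.

Section 2 describes the models and Section 3 counts their equilibria. Section 4 treats stability and gives examples, and Section 5 concludes. A genericity argument is placed in the appendix.

## 2. Synchronous Machine Systems

### 2.1 Machines connected by an RL network

We use the machine model of Khodabakhshloo et al. (2026), with balanced three-phase signals written as complex space vectors and $\mathrm j=\sqrt{-1}$. Let $i\in\mathbb C^n$ collect the independent inductor currents, including those of the stators, and put $z_k=e^{\mathrm j\theta_k}$. For $k=1,\dots,N$,

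$$
\begin{aligned}
\dot\theta_k&=\omega_k,\\
J_k\dot\omega_k&=T_k-D_k\omega_k-\operatorname{Re}\big(\bar z_k(B^\top i)_k\big),\\
\mathcal L\,\frac{di}{dt}&=-\mathcal R\,i+B\,(\omega_1z_1,\dots,\omega_Nz_N)^\top .
\end{aligned}\tag{1}
$$

Throughout, $\mathcal L$ and $\mathcal R$ are real symmetric positive definite matrices. The real $n\times N$ matrix $B$ has rank $N$ and contains the field fluxes and any transformer ratios. We assume $J_k,D_k>0$ and $\sum_kT_k>0$. The admittance matrix is $Y(s)=B^\top(\mathcal R+s\mathcal L)^{-1}B$.

An *equilibrium* is a solution in which all rotors and currents rotate at one constant speed $\omega$. Solutions that differ by a common rotation are identified, so we may set $\theta_1=0$. The current phasor is $\omega\xi$, where $(\mathcal R+\mathrm j\omega\mathcal L)\xi=Bz$. Hence the equilibria are the solutions in $\mathbb R\times\mathbb T^{N-1}$ of

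$$
\Psi_k(\omega,\theta):=D_k\omega+\omega\operatorname{Re}\big(\bar z_k(Y(\mathrm j\omega)z)_k\big)=T_k,\qquad k=1,\dots,N.\tag{2}
$$

Summing over $k$ gives

$$
\sum_k\Psi_k=\omega\Big(\sum_kD_k+\xi^*\mathcal R\xi\Big),\tag{3}
$$

so every equilibrium has $\omega>0$.

An equilibrium is *nondegenerate* if the Jacobian of $\Psi$ is nonsingular there. It is *stable* if the linearization of (1) in the rotating frame is Hurwitz after the common rotation is removed.

For $N=2$ we write $\varphi=\theta_1-\theta_2$, $T_\pm=(T_1\pm T_2)/2$ and $\Psi_\pm=(\Psi_1\pm\Psi_2)/2$.

### 2.2 Two identical machines with local resistive loads

The circuit of Khodabakhshloo et al. has two identical machines with parameters $J,D,R_s,L$ and flux $b$. Each supplies a load $R_L$, and a line of inductance $L_3$ joins them. We take all these parameters to be positive and call this the *two-load circuit*. It is (1) with $n=3$, $\mathcal L=\operatorname{diag}(L,L,L_3)$ and

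$$
\mathcal R=\begin{bmatrix}R_s+R_L&0&-R_L\\0&R_s+R_L&R_L\\-R_L&R_L&2R_L\end{bmatrix},\qquad B=\begin{bmatrix}b&0\\0&b\\0&0\end{bmatrix}.
$$

Put $\alpha=(R_s+R_L)/L$, $\rho=R_L/L$, $\gamma=2R_L/L_3$ and

$$
q(s)=(s+\alpha)(s+\gamma)-\rho\gamma=(s+\beta_1)(s+\beta_2).
$$

Since $q(0)>0>q(-\alpha)$, we have $0<\beta_1<\alpha<\beta_2$. The eigenvalues of $Y$ on the vectors $(1,\pm1)$ are

$$
Y_+=\frac{b^2}{L(s+\alpha)},\qquad Y_-=\frac{b^2(s+\gamma)}{Lq(s)}.
$$

Thus $Y_{12}=(Y_+-Y_-)/2=-\kappa/\Lambda(s)$, where $\kappa=b^2\rho\gamma/(2L)$ and

$$
\Lambda(s)=(s+\alpha)q(s)=s^3+p_2s^2+p_1s+p_0,\qquad p_1p_2>p_0.
$$

Let $g_\pm(\omega)=D\omega+\omega\operatorname{Re}Y_\pm(\mathrm j\omega)$, $Q(\omega)=|\Lambda(\mathrm j\omega)|^2$ and $\omega_0=\sqrt{p_1}$. Then (2) becomes

$$
T_+=\tfrac12(g_++g_-)+f\cos\varphi,\qquad T_-=h\sin\varphi,\tag{4}
$$

where

$$
f=\frac{g_+-g_-}{2}=\frac{\kappa\omega(p_2\omega^2-p_0)}{Q},\qquad h=\frac{\kappa\omega^2(\omega_0^2-\omega^2)}{Q}.\tag{5}
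$$

## 3. Equilibrium Points

### 3.1 $N$ machines on an RL network

As in the fixed-frequency theory, we replace $z$ and $\bar z$ by independent variables $x,y\in\mathbb C^N$. This gives the complex equilibrium equations

$$
\begin{gathered}
(\mathcal R+\mathrm j\omega\mathcal L)\xi=Bx,\qquad(\mathcal R-\mathrm j\omega\mathcal L)\eta=By,\qquad x_ky_k=1,\\
\omega\big(y_k(B^\top\xi)_k+x_k(B^\top\eta)_k\big)=2(T_k-D_k\omega).
\end{gathered}\tag{6}
$$

Solutions are counted modulo the scaling $(x,\xi,y,\eta)\mapsto(cx,c\xi,y/c,\eta/c)$.

**Theorem 1.** *Let $n\ge N\ge2$. System (1) has at most*

$$
X(N,n)=3N\binom{2N-2}{N-1}+(n-N)\binom{2N}{N}
$$

*nondegenerate equilibria. For fixed $B$ and $D_k$, and for $(\mathcal R,\mathcal L,T)$ outside a proper algebraic set, (6) has exactly $X(N,n)$ solutions, all nonsingular.*

For example, $X(2,n)=6n$ and $X(3,n)=20n-6$. The formula also gives $X(1,1)=3$, which agrees with the single-machine cubic.

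We use the multihomogeneous Bézout theorem (Sommese and Wampler, 2005, Section 8.4). Consider a square system on $\mathbb P^{n_1}\times\mathbb P^{n_2}\times\mathbb P^{n_3}$, and assign the form $e_1t+e_2u+e_3v$ to an equation of multidegree $(e_1,e_2,e_3)$. The number of isolated solutions is at most the coefficient of $t^{n_1}u^{n_2}v^{n_3}$ in the product of these forms. If all solutions are isolated, equality holds when they are counted with multiplicity.

*Proof.* After a real change of current coordinates, $B=[I_N\ \ 0]^\top$. Nondegenerate equilibria persist under small changes of $T$, so we may assume that $T$ and $\mathbf D=(D_1,\dots,D_N)$ are linearly independent.

For $(w,\xi,\eta)\in\mathbb P^1\times\mathbb P^{n-1}\times\mathbb P^{n-1}$, define

$$
x=(w_0\mathcal R+\mathrm jw_1\mathcal L)\xi,\qquad y=(w_0\mathcal R-\mathrm jw_1\mathcal L)\eta,
$$

and $P_k=(y_k\xi_k+x_k\eta_k)/2$ for $k\le N$. Consider the condition that, for some $\mu\in\mathbb C$,

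$$
x_k=y_k=0\ \ (k>N),\qquad x_ky_k=\mu w_0w_1\ \ (k\le N),\qquad P=\mu(w_0T-w_1\mathbf D).\tag{7}
$$

The solutions with $\mu w_0w_1\neq0$ correspond bijectively to those of (6): take $w=(1,\omega)$ and scale $\xi$ so that $\mu\omega=1$. Note that $\omega\ne0$ in (6), because $T\neq0$.

To eliminate $\mu$, choose a basis $\ell_1,\dots,\ell_N$ of linear functionals whose values on $w_0T-w_1\mathbf D$ are $w_0,w_1,0,\dots,0$. Then (7) is equivalent to the following $2n-1$ equations.

| Equations | Number | Multidegree |
|---|---|---|
| $x_k=0$ for $k>N$ | $n-N$ | $(1,1,0)$ |
| $y_k=0$ for $k>N$ | $n-N$ | $(1,0,1)$ |
| $x_ky_k=x_1y_1$ for $2\le k\le N$ | $N-1$ | $(2,1,1)$ |
| $x_1y_1=w_1\ell_1(P)$ and $x_1y_1=w_0\ell_2(P)$ | $2$ | $(2,1,1)$ |
| $\ell_k(P)=0$ for $k\ge3$ | $N-2$ | $(1,1,1)$ |

The Bézout number is the coefficient of $tu^{n-1}v^{n-1}$ in

$$
(t+u)^{n-N}(t+v)^{n-N}(2t+u+v)^{N+1}(t+u+v)^{N-2}.
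$$

Taking $t$ from one of the first two powers contributes $2(n-N)\binom{2N-1}{N}=(n-N)\binom{2N}{N}$. Taking it from one of the last two contributes $\big(2(N+1)+N-2\big)\binom{2N-2}{N-1}$. The total is $X(N,n)$.

A nondegenerate equilibrium gives an isolated solution, so the bound follows. Appendix A shows that, for generic data, every solution of (7) has $\mu w_0w_1\ne0$ and is nonsingular. This gives the second statement. ∎

### 3.2 Two machines on an RL network

For two machines, all the complex solutions can be physical.

**Theorem 2.** *Let $n\ge2$ and $T_1>T_2>0$. There are a network of order $n$ and a damping coefficient $D_1=D_2=D>0$ for which (1) has $6n$ nondegenerate equilibria, with pairwise distinct frequencies.*

We join the machines by $n$ parallel RL lines, each with an off-nominal transformer tap. Specifically, take $\mathcal L=I_n$ and $\mathcal R=\operatorname{diag}(\alpha_r)$, and let row $r$ of $B$ be

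$$
\sqrt{A_r}\,\big(\sqrt{c_r+\sigma_r},\,-\sqrt{c_r-\sigma_r}\big),\qquad c_r=\sqrt{1+\sigma_r^2},
$$

where $\alpha_r,A_r,\sigma_r>0$. Then

$$
\Psi_+=D\omega+\sum_rF_r\,(c_r-\cos\varphi),\qquad
\Psi_-=\sum_r(\sigma_rF_r+E_r\sin\varphi),\tag{8}
$$

with $F_r=A_r\alpha_r\omega/(\alpha_r^2+\omega^2)$ and $E_r=A_r\omega^2/(\alpha_r^2+\omega^2)$.

At frequencies far above $\alpha_r$, line $r$ contributes only the term $A_r\sin\varphi$. We therefore study one line in the presence of such a term.

**Lemma 1.** *Let $H=0$ or $H\ge2T_-$. Put $F=A\omega/(1+\omega^2)$, $E=\omega F$ and $c=\sqrt{1+\sigma^2}$. For all sufficiently small $\sigma>0$, and then all sufficiently large $A$, the system*

$$
F\,(c-\cos\varphi)=T_+,\qquad \sigma F+(H+E)\sin\varphi=T_-\tag{9}
$$

*has at least four nondegenerate solutions if $H=0$, and at least six if $H\ge2T_-$.*

*Proof.* All limits below hold in $C^1$ on compact sets, so nondegenerate solutions of a limit system persist.

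First put $\omega=A/v$, divide the second equation by $A$, and let $A\to\infty$. The limit system is $v(c-\cos\varphi)=T_+$, $\sin\varphi=0$. It has two nondegenerate solutions, because $c>1$.

Next put $\omega=v/A$ and let $A\to\infty$. The limit system is

$$
v(c-\cos\varphi)=T_+,\qquad\sigma v+H\sin\varphi=T_-.\tag{10}
$$

Its nondegenerate solutions correspond to the simple roots of

$$
\frac{\sigma T_+}{c-\cos\varphi}+H\sin\varphi=T_-.
$$

With $\varphi=\sqrt\sigma\,u$ and $u\ne0$, the left side tends to $2T_+/u^2$ as $\sigma\to0$. This gives two simple roots $\varphi\sim\pm\sqrt{2\sigma T_+/T_-}$.

Away from $\varphi=0$, the left side tends to $H\sin\varphi$. If $H\ge2T_-$, this gives two more simple roots, near $\varphi_*=\arcsin(T_-/H)$ and $\pi-\varphi_*$. ∎

*Proof of Theorem 2.* Start with $D=0$ and add the lines one at a time. At step $r$, put $H=A_1+\dots+A_{r-1}$, and choose $\sigma_r$ and $A_r\ge2T_-$ by Lemma 1. Take $\sigma_2\ne\sigma_1$, so that $B$ has rank two. Now let $\alpha_r\to\infty$.

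On bounded frequency intervals, $F_r$ and $E_r$ tend to zero in $C^1$, so the solutions already found persist. In the variable $\omega/\alpha_r$, on compact subsets of $(0,\infty)$, the earlier lines satisfy $F_l\to0$ and $E_l\to A_l$ in $C^1$. The equations therefore tend to (9). For large $\alpha_r$ we gain four solutions if $r=1$, and six otherwise.

Finally, let $D>0$ be small. The $6n-2$ solutions persist. In the variable $v=D\omega$, the equations tend as $D\to0$ to

$$
v=T_+,\qquad H\sin\varphi=T_-,\qquad H=A_1+\dots+A_n,\tag{11}
$$

which supplies two more.

By (8), the frequency of a solution determines both $\cos\varphi$ and $\sin\varphi$. Hence the $6n$ frequencies are distinct. ∎

### 3.3 Two identical machines with local resistive loads

Define the polynomials

$$
C_3=(\alpha^2+\omega^2)(g_+-T_+),\qquad C_5=(\beta_1^2+\omega^2)(\beta_2^2+\omega^2)(g_--T_+),
$$

of degrees three and five. Equations (4) imply $h^2(g_+-T_+)(g_--T_+)+f^2T_-^2=0$. By (5), every equilibrium frequency is therefore a root of

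$$
\Pi(\omega)=\omega^2(\omega_0^2-\omega^2)^2C_3C_5+T_-^2\,Q\,(p_2\omega^2-p_0)^2.\tag{12}
$$

This polynomial has degree 14 and leading coefficient $D^2$.

**Theorem 3.** *The two-load circuit has at most ten equilibria, degenerate or not. Ten occur on a nonempty open set of parameters.*

*Proof.* Let $\omega>0$ be an equilibrium frequency. If $f(\omega)h(\omega)\ne0$, then (4) determines $\varphi$.

Otherwise exactly one of $f$ and $h$ vanishes, since $p_1p_2\neq p_0$, and there are at most two values of $\varphi$. If $h=0$, then $T_-=0$ and $\omega=\omega_0$. If $f=0$, then $C_3(\omega)=C_5(\omega)=0$ and $p_2\omega^2=p_0$. In both cases $\omega$ is a multiple root of $\Pi$. It is therefore enough to count the positive roots of $\Pi$ with multiplicity.

If $T_-=0$, there are at most $2+3+5=10$. Suppose that $T_-\ne0$. Then $\Pi(0)>0$, so the number of positive roots is even. We bound it by the argument principle, as in the Routh–Hurwitz test.

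The second term of (12) is even in $\omega$. The odd part of $C_3C_5$ is $\omega W(\omega^2)$, where $W$ is a cubic with leading coefficient $-2DT_+\neq0$. Hence, for real $t$,

$$
\operatorname{Im}\Pi(\mathrm jt)=-t^3(\omega_0^2+t^2)^2\,W(-t^2),
$$

which has at most seven distinct real zeros.

Add a small real constant to $\Pi$, if necessary, so that it has no imaginary root. This leaves the imaginary part above unchanged and does not decrease the number $n_+$ of roots in the open right half-plane. The zeros of the imaginary part cut the axis into at most eight intervals. On each, the argument of $\Pi(\mathrm jt)$ changes by at most $\pi$. The total change is $\pi(14-2n_+)$, so $n_+\le11$. An even number of positive roots is therefore at most ten.

Case 1 of Section 4.4 has ten nondegenerate equilibria, and these persist under perturbation. ∎

*Remark.* The degree 18 in Khodabakhshloo et al. (2026) can be traced to a sign. In their notation, solving $(A-B)w=s_1-s_2$ gives the term $e\sin\delta^e/(a^2+e^2)$ in the $q$-axis currents with the sign opposite to the printed one. It also gives the prefactor $b\omega^e$ in place of $b\omega^e/2$. With this sign, the leading terms of the squared factor on the left of their equation cancel, and the degree falls to 14.

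## 4. Stability Analysis

### 4.1 $N$ machines on an RL network

Put $M(s)=sY(s)$. The electrical torque in (1) is $\operatorname{Im}\big(\bar z_k(M(d/dt)z)_k\big)$. At an equilibrium, the transfer matrix from angle perturbations to torque perturbations is therefore

$$
K_{kl}(s)=\tfrac12\big[\bar z_kz_lM_{kl}(s+\mathrm j\omega)+z_k\bar z_lM_{kl}(s-\mathrm j\omega)\big]-\delta_{kl}\operatorname{Re}\big(\bar z_k(M(\mathrm j\omega)z)_k\big).
$$

Let $C=\operatorname{diag}(D_k)+K'(0)$. Differentiating (2) gives

$$
K(0)=\frac{\partial\Psi}{\partial\theta},\qquad K(0)\mathbf 1=0,\qquad C\mathbf 1=\frac{\partial\Psi}{\partial\omega}.\tag{13}
$$

We eliminate the currents by a Schur complement and remove the factor $s$ due to the common rotation. Up to a constant, the characteristic polynomial is then

$$
\det\big(\mathcal R+(s+\mathrm j\omega)\mathcal L\big)\,\det\big(\mathcal R+(s-\mathrm j\omega)\mathcal L\big)\,\chi(s),\tag{14}
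$$

where $\chi(s)=s^{-1}\det\big(\operatorname{diag}(J_ks^2+D_ks)+K(s)\big)$. The first two factors have all their roots in the open left half-plane.

**Theorem 4.** *For $n\ge N\ge2$ and any inertias, (1) has at most $X(N,n)/2$ stable equilibria. The two-load circuit has at most five.*

*Proof.* In the determinant defining $\chi$, add all other columns to the first. By (13),

$$
\chi(0)=\det\frac{\partial\Psi}{\partial(\omega,\theta_2,\dots,\theta_N)}.
$$

The function $\chi$ is real and continuous on $[0,\infty)$ and tends to $+\infty$. Stability therefore requires $\chi(0)>0$.

The map $\Psi:\mathbb R\times\mathbb T^{N-1}\to\mathbb R^N$ is proper, because $\omega Y(\mathrm j\omega)$ is bounded. By (3) it omits $(1,-1,0,\dots,0)$, so its degree is zero. At a regular value $T$, exactly half of the equilibria therefore have $\chi(0)>0$.

Stable equilibria persist when $T$ is moved to a nearby regular value. Theorems 1 and 3 now give the bounds. ∎

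### 4.2 Two machines on an RL network

For large inertias, stability can be read from $\Psi$. The next lemma is a form of the classical separation into synchronizing and damping torques (de Mello and Concordia, 1969).

Let $S_k=\partial\Psi_k/\partial\theta_k$ and $d_k=\partial\Psi_k/\partial\omega$. Let $\bar d_k$ be the mean of $d_k$ over $\varphi$ at fixed $\omega$. The formula for $K$ shows that $\bar d_k=C_{kk}$. For $m_1,m_2>0$, put

$$
a_0=S_2d_1+S_1d_2=\chi(0),\qquad a_1=m_1S_2+m_2S_1,\qquad a_2=m_1\bar d_2+m_2\bar d_1.
$$

**Lemma 2.** *Let $N=2$ and $J_k=m_k/\varepsilon^2$. An equilibrium at which*

$$
a_0>0,\qquad a_1>0,\qquad a_1a_2>m_1m_2a_0\tag{15}
$$

*is stable for all sufficiently small $\varepsilon>0$.*

*Proof.* As $\varepsilon\to0$, $2n$ roots of (14) tend to the roots of its first two factors. To locate the other three, put $s=\varepsilon\lambda$. By (13), locally uniformly in $\lambda$,

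$$
\varepsilon\chi(\varepsilon\lambda)=m_1m_2\lambda^3+a_1\lambda+\varepsilon(a_2\lambda^2+a_0)+O(\varepsilon^2).
$$

At $\varepsilon=0$ the roots are $0$ and $\pm\mathrm j\nu$, where $\nu^2=a_1/(m_1m_2)$, and they are simple. Their first-order displacements are $-\varepsilon a_0/a_1$ and $\varepsilon(a_0-a_2\nu^2)/(2a_1)$. Both are negative by (15). ∎

**Theorem 5.** *In Theorem 2, the network, the damping and the inertias can be chosen so that at least $2n$ of the $6n$ equilibria are stable.*

*Proof.* Fix $\zeta=T_-/(8T_+)$, $m_1=1+\zeta$ and $m_2=1-\zeta$. Conditions (15) are invariant under positive rescaling of $\omega$. They also persist under $C^1$-small changes of $\Psi$ on a compact frequency interval times the circle. It is therefore enough to verify them for the limit systems (10) and (11).

For (10), $\Psi_{1,2}=v(c\pm\sigma-\cos\varphi)\pm H\sin\varphi$. Using $v$ as the frequency variable, we find

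$$
\begin{aligned}
a_0&=2\big(H\cos\varphi\,(c-\cos\varphi)-\sigma v\sin\varphi\big),\\
a_1&=2(H\cos\varphi-\zeta v\sin\varphi),\\
a_2&=2(c-\zeta\sigma).
\end{aligned}
$$

For small $\sigma$ we have $a_2>1>m_1m_2$, so $0<a_0<a_1$ implies (15). We check this at two roots.

(i) At $\varphi\sim-\sqrt{2\sigma T_+/T_-}$, we have $v\sin\varphi<0$, $\cos\varphi>0$ and $0<c-\cos\varphi<1$. Hence $0<a_0<a_1$ once $\sigma<\zeta$. This includes the case $H=0$.

(ii) Let $H\ge2T_-$, and consider the root that tends to $\varphi_*\in(0,\pi/6]$ as $\sigma\to0$. In the limit,

$$
\zeta v\sin\varphi_*=\zeta T_+\frac{1+\cos\varphi_*}{\sin\varphi_*}\le\frac H4 .
$$

Thus $a_1\ge(\sqrt3-\tfrac12)H$, while $a_0=2H\cos\varphi_*(1-\cos\varphi_*)$ lies in $(0,H/2]$.

For (11), the solution with $\cos\varphi>0$ has $a_0=a_1=2H\cos\varphi$ and $a_2=2$, so it also satisfies (15).

The construction thus yields $1+2(n-1)+1=2n$ equilibria satisfying (15). Lemma 2 applies to all of them with one sufficiently small $\varepsilon$. ∎

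### 4.3 Two identical machines with local resistive loads

**Theorem 6.** *If $T_1=T_2$, the two-load circuit has at most three stable equilibria, whatever the inertia. Three are attained.*

*Proof.* By (4), every equilibrium has $\varphi=0$, $\varphi=\pi$ or $\omega=\omega_0$. If $\omega=\omega_0$, then $\chi(0)=2f(\omega_0)h'(\omega_0)\sin^2\varphi\le0$ by (5), so the equilibrium is not stable.

If $\varphi\in\{0,\pi\}$, the matrix $(Js^2+Ds)I+K(s)$ has the eigenvectors $(1,\pm1)$. One eigenvalue vanishes at $s=0$, with slope $g_+'(\omega)$ if $\varphi=0$ and $g_-'(\omega)$ if $\varphi=\pi$. The other equals $2h\cos\varphi$ at $s=0$. Both tend to $+\infty$ along the positive real axis. A stable equilibrium is therefore of one of two types:

- *in-phase:* $\varphi=0$, $\omega<\omega_0$, $g_+(\omega)=T_+$ and $g_+'(\omega)>0$;
- *anti-phase:* $\varphi=\pi$, $\omega>\omega_0$, $g_-(\omega)=T_+$ and $g_-'(\omega)>0$.

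Since $C_3$ is cubic, at most two are in-phase. The bound follows from the next two statements.

(i) *If two are in-phase, at most one is anti-phase.* In this case $C_3$ has three roots in $(0,\omega_0)$. The numerator of $g_+'$ is quadratic in $\omega^2$, and by Rolle's theorem both its positive zeros lie below $\omega_0$. Hence $g_+'>0$ on $[\omega_0,\infty)$. On that interval $f>0$, and

$$
\frac{\omega f'}{f}=1+\frac{2p_2\omega^2}{p_2\omega^2-p_0}-\sum_{\beta\in\{\beta_1,\alpha,\beta_2\}}\frac{2\omega^2}{\omega^2+\beta^2}
$$

is decreasing. Since $Q=(p_2\omega^2-p_0)^2+\omega^2(\omega_0^2-\omega^2)^2$, its value at $\omega_0$ is $1-2p_1p_2/(p_1p_2-p_0)<0$. Thus $g_-'=g_+'-2f'>0$ on $[\omega_0,\infty)$, which proves (i).

(ii) *At most two are anti-phase.* Otherwise $C_5$ has five real roots $r_l>\omega_0$. Its even part is $-T_+(\omega^2+\beta_1^2)(\omega^2+\beta_2^2)$, so $C_5(\mathrm j\beta_1)$ and $C_5(\mathrm j\beta_2)$ are purely imaginary. The strictly increasing function $\sum_l\arctan(\beta/r_l)$ is therefore at least $\pi/2$ at $\beta=\beta_1$ and at least $3\pi/2$ at $\beta=\beta_2$. As $r_l>\omega_0$ and $\alpha>\beta_1$,

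$$
\arctan\frac{\beta_1}{\omega_0}+\arctan\frac{\alpha}{\omega_0}+\arctan\frac{\beta_2}{\omega_0}>\frac{\pi}{10}+\frac{\pi}{10}+\frac{3\pi}{10}=\frac\pi2 .
$$

However, $\Lambda(\mathrm j\omega_0)=p_0-p_1p_2$ is real and negative, so this sum equals $\pi/2$. This contradiction proves (ii).

Case 2 below attains three. ∎

### 4.4 Illustrative Examples

Both examples use the two-load circuit with $L=b=1$ and $R_s+R_L=1$, so that $g_+=D\omega+\omega/(1+\omega^2)$.

**Case 1: Ten equilibria.** Take $R_s=0.001$, $L_3=0.0999$, $D=10^{-5}$ and $T_1=T_2=0.015$. Then $\omega_0^2=21.02$ and

$$
g_-=D\omega+\frac{\omega(0.4+\omega^2)}{(0.02-\omega^2)^2+441\omega^2}.
$$

| $\omega$ | $0$ | $0.001$ | $\omega_0$ | $20$ | $400$ | $\infty$ |
|---|---|---|---|---|---|---|
| $g_+$ | $0$ | $0.001$ | $0.208$ | $0.050$ | $0.0065$ | $\infty$ |
| $g_-$ | $0$ | $0.476$ | $0.010$ | $0.024$ | $0.0065$ | $\infty$ |

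The level $0.015$ is crossed three times by $g_+$ and five times by $g_-$. These crossings exhaust the roots of $C_3$ and $C_5$, so they are simple, and none is at $\omega_0$. They give eight nondegenerate equilibria with $\varphi\in\{0,\pi\}$.

Since $g_-(\omega_0)<0.015<g_+(\omega_0)$, there are two more equilibria at $\omega_0$, with $\sin\varphi\ne0$. These are nondegenerate because $\chi(0)=2fh'\sin^2\varphi\neq0$.

**Case 2: Three stable equilibria.** Take $R_s=1/2$, $L_3=1/66$, $D=0.02$ and $T_1=T_2=0.29$. Then $\omega_0=10$, $0.49<\beta_1<0.5$ and $\beta_2>66$. To three decimals,

$$
g_+(0.4)=0.353,\qquad g_+(8)=0.283,\qquad g_+(10)=0.299,\qquad g_-(10)=0.250.
$$

Hence there are equilibria with $\varphi=0$ in $(0,0.4)$ and in $(8,10)$, and one with $\varphi=\pi$ above $10$. Their frequencies are approximately $0.31$, $9.03$ and $12.46$. Each has $S_1=S_2=S:=h\cos\varphi>0$.

The admittance $Y_-$ is a convex combination of $1/(s+\beta_1)$ and $1/(s+\beta_2)$. The derivative of $\beta\omega/(\beta^2+\omega^2)$ is positive for $\omega<\beta$, and is bounded below by both $-\beta/\omega^2$ and $-1/(8\beta)$. So $g_\pm'>0$ on $(0,0.4]$, while on $[8,\infty)$,

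$$
g_+'\ge0.02-\tfrac1{64}>0,\qquad g_-'\ge0.02-\tfrac1{128}-\tfrac1{528}>0.
$$

With $m_1=m_2=1$ we have $a_0=2Sg_\pm'$, $a_1=2S$ and $a_2=g_+'+g_-'$. Conditions (15) hold at all three equilibria, so they are stable for all sufficiently large $J$.

## 5. Conclusion

When constant-field machines on an RL network select their own frequency, the Baillieul–Byrnes number is replaced by $X(N,n)$, which grows linearly with the order of the network. For two machines the resulting bound $6n$ is attained by physical equilibria. For the two-load circuit the exact maximum is ten, and with equal torques the exact maximum number of stable equilibria is three. The extremal constructions use widely separated parameters and are not intended to represent typical grids.

Three questions are not settled here:

- whether all $X(N,n)$ solutions can be real when $N\ge3$;
- where the largest number of stable two-machine equilibria lies between $2n$ and $3n$;
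- whether unequal torques allow four or five stable equilibria in the two-load circuit.

## Appendix A. Generic solutions of (7)

We allow $\mathcal R$ and $\mathcal L$ to be complex symmetric and $T$ to be complex. Suppose that a solution of (7) has $\mu w_0w_1=0$. Then the supports $U$ of $x$ and $V$ of $y$ are disjoint subsets of $\{1,\dots,N\}$. We exclude three cases for generic data.

(i) *$w_0w_1\ne0$ and $\mu=0$.* Here $P=0$, so $\xi$ vanishes on $V$ and $\eta$ vanishes on $U$. The triples $(w,\xi,\eta)$ with this property form a variety of dimension at most $2n-1-|U|-|V|$.

For fixed $w$, the matrices $A_\pm=w_0\mathcal R\pm\mathrm jw_1\mathcal L$ are independent linear coordinates for $(\mathcal R,\mathcal L)$. For $\xi\ne0$, the map $A\mapsto A\xi$ takes the symmetric matrices onto $\mathbb C^n$. Thus the conditions $x_k=0$ for $k\notin U$ and $y_k=0$ for $k\notin V$ are $2n-|U|-|V|$ independent linear conditions on $(\mathcal R,\mathcal L)$. This exceeds the dimension of the variety of triples. Hence the pairs $(\mathcal R,\mathcal L)$ admitting such a solution lie in a proper algebraic set.

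(ii) *$w=(1,0)$.* Generically $\mathcal R$ is invertible, so $U$ and $V$ are nonempty. Let $G$ be the leading $N\times N$ block of $\mathcal R^{-1}$. Then $2P_k=y_k(Gx)_k+x_k(Gy)_k$, and the symmetry of $G$ gives $\sum_UP_k=\sum_VP_k$. Hence $\mu(\sum_UT_k-\sum_VT_k)=0$, which forces $\mu=0$ for generic $T$.

Now $P=0$ gives $G_{VU}x_U=0$ and $G_{VU}^\top y_V=0$, so $G_{VU}$ does not have full rank. Since $U$ and $V$ are disjoint, the entries of $G_{VU}$ vary independently. This case is therefore excluded for generic $\mathcal R$.

(iii) *$w=(0,1)$.* Let $G$ be the leading $N\times N$ block of $\mathcal L^{-1}$. Then $2P_k=-\mathrm j\big(y_k(Gx)_k-x_k(Gy)_k\big)$, so $0=\sum_kP_k=-\mu\sum_kD_k$. Thus $\mu=0$, and the rank argument in (ii) applies.

It remains to prove nonsingularity. In (6), fix the scaling by $x_1=1$ and substitute $y_k=1/x_k$. At any solution, $\omega$, $\xi$ and $\eta$ are nonzero. The derivative of the remaining $2n+N$ equations with respect to $(\mathcal R,\mathcal L,T)$ is therefore onto, by the observation in (i). By the algebraic form of Sard's theorem, all solutions are nonsingular for parameters outside a proper algebraic set.

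With the normalization $w_0=x_1=y_1=1$, the equations tabulated in Section 3.1 differ from (6) by an invertible linear recombination. Their solutions are therefore nonsingular as well. ∎
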